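# Rationality Postulates for Gen-Rebuttals and Undercuts Beyond Total Weakest-Link Preferences

Claude

*Autonomous unpublished manuscript*

**Abstract.** Formalisms for structured argumentation are commonly judged by five postulates: closure, direct and indirect consistency, non-interference and crash-resistance. Cramer and Friese recently obtained all five for Deductive ASPIC$^\ominus$, which has both gen-rebuttals and undercuts. Their result concerns preferred semantics and the elitist weakest-link principle over a total preorder. This paper lifts both restrictions and strengthens the conclusion. We give four conditions on how preferences turn gen-rebuttals into defeats, and prove that they imply the five postulates for versions of complete, grounded, preferred and ideal semantics. Over arbitrary preorders, the conditions are met by the elitist weakest-link principle and, when applied to minimal conflicts, by the democratic weakest-link principle and both last-link principles. Non-interference holds in a directional form, in which added rules may use the old atoms everywhere except in their heads. Under a fifth condition, our grounded extension is Dung's. We also settle a question of Cramer and Friese by showing that their own grounded semantics violates non-interference.

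**Keywords.** Argumentation, Rationality Postulates, Non-Interference, Preferences

## 1. Introduction

In Dung's abstract argumentation [1], the status of an argument is computed from a graph of defeats. ASPIC-style formalisms [2] obtain this graph from a knowledge base. They build arguments from strict and defeasible rules. Arguments attack each other's conclusions (rebuttals) or rules (undercuts), and preferences determine which rebuttals succeed.

ASPIC+ only allows the conclusion of a defeasible rule to be rebutted. This restriction is hard to justify in a dialogue [3]. The *gen-rebuttals* of Heyninck and Straßer [4] remove it, and let an attacker deny a conjunction of conclusions drawn anywhere in its target.

Whatever attacks are chosen, the accepted conclusions should be consistent and closed under strict rules [5]. They should also be unaffected by unrelated information, which is the content of non-interference and crash-resistance [6]. Cramer and Friese [7] reconciled these demands with gen-rebuttals and undercuts under a version of preferred semantics. They assume that any two defeasible rules are comparable, and they compare arguments by the elitist weakest-link principle. They leave non-interference for grounded semantics open.

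This paper replaces the fixed comparison of arguments by an arbitrary *defeat policy*, a relation between finite sets of rules that is subject to four conditions. Our main result, Theorem 2, goes beyond [7] in three respects.

1. **Preferences.** The preorder on rules need not be total. Besides the comparison used in [7], the theorem covers the democratic weakest-link principle and the elitist and democratic last-link principles, each applied to minimal conflicts.
2. **Semantics.** The theorem holds for versions of complete, grounded, preferred and ideal semantics. If the policy is *transposable*, the grounded extension is simply Dung's (Theorem 4). Both last-link policies and a variant of the elitist weakest link are transposable.
3. **Postulates.** Non-interference becomes directional. Only the added axioms and the heads of the added rules have to avoid the old atoms.

Section 2 reviews earlier results and Section 3 describes the ideas informally. Section 4 introduces defeat policies and their semantics. Section 5 proves the postulates and recovers Deductive ASPIC$^\ominus$ as a special case. Section 6 treats grounded semantics, including the open question of [7]. Sections 7 and 8 give open problems and a summary.

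## 2. Related Work

For restricted rebuttal, Modgil and Prakken [2] prove closure and consistency and study the four comparison principles named above. Heyninck and Straßer [8] add non-interference for total preferences in the absence of undercuts. Wu and Podlaszewski [9] obtain all five postulates without preferences by deleting inconsistent arguments, and show that this method loses closure under the last-link principle. Borg and Straßer [10] give general criteria for non-interference, again without preferences. D'Agostino and Modgil [11] make ASPIC+ fully rational by means of dialectical notions of argument and defeat. They also allow unrestricted rebuttal in classical-logic argumentation [12], where premises rather than rules are defeasible.

For unrestricted rebuttal with defeasible rules, Caminada et al. [3] prove closure and consistency under grounded semantics and total preferences. ASPIC$^\ominus$ [4] also satisfies non-interference under grounded semantics, but has no undercuts. Heyninck and Straßer [13] continue this line for non-total preorders and observe that the choice of lifting then matters.

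The closest work is Deductive ASPIC$^\ominus$ [7], which builds on the joint supports of Cramer and Bhadra [14]. We take from it the logical setting, the attacks, and the idea of requiring closure under supports as part of admissibility. Our notion of forcing adapts its idea of consulting all admissible labelings before accepting an argument.

Several other tools have precedents. Lehtonen et al. [15] restate ASPIC+ semantics in terms of sets of defeasible elements. Directionality goes back to Baroni and Giacomin [16] and has been studied for assumption-based argumentation by Buraglio et al. [17]. Selecting elements from minimal inconsistent sets is the idea of kernel contraction [18]. Transposability plays the part that reasonable orderings play in [2] and weak contraposition plays in ABA$^+$ [19].

For formalisms with undercuts and without the restriction on rebuttals, we know of no earlier proof of all five postulates for non-total preorders, for a last-link principle, or for grounded semantics.

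## 3. Conceptual Motivation

When the strict rules include all classical inferences, an argument can be rearranged to conclude anything that follows from the heads of its defeasible rules. Its capacity to attack, and to be attacked, therefore depends only on the set of these rules. We work with such sets throughout.

Suppose that an admissible point of view is inconsistent with some argument. Either the point of view defeats the argument, or the argument defeats it and admissibility demands a counterattack. The argument is defeated in both cases. So preferences decide *which* points of view are admissible, but not *what* an admissible point of view defeats. This is why our proofs need so little information about preferences.

They do need that irrelevant rules never help an attacker. This is automatic for the elitist weakest link. Under other principles, an attacker might include an irrelevant strong rule, or widen its target to an irrelevant weak one. We prevent this by comparing only the rules that take part in a minimal conflict.

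Finally, consider the rule $\Rightarrow p$ and add $p\Rightarrow q$ and $p\Rightarrow\neg q$. The new rules use $p$ but conclude nothing about it, so $p$ should remain accepted. Ordinary non-interference is silent here, because the two sets of rules share an atom. The directional form covers this case.

## 4. Defeat Policies

### 4.1. Syntax

As in [7], the language $\mathcal F$ is closed under $\neg$ and $\wedge$, interpretations treat these connectives classically, and $\models$ is the resulting consequence relation. We have $Atoms(\neg\phi)=Atoms(\phi)$, and $Atoms(p)=\{p\}$ for every atom $p$. Atoms and their negations are satisfiable, and:

**(J)** The union of two satisfiable sets of formulas with no common atom is satisfiable.

**Definition 1.** An *argumentation system* is a tuple $AS=(AX,R,n,\le)$. Here $AX$ is a satisfiable set of axioms, and $R$ is a possibly infinite set of defeasible rules $\phi_1,\dots,\phi_m\Rightarrow\phi$, where $m\ge0$ and $\phi$ is the *head*. The naming function $n:R\rightharpoonup\mathcal F$ is partial, and $\le$ is a preorder on $R$ with strict part $<$. The *strict rules* are $\to\phi$ for $\phi\in AX$, and all $\phi_1,\dots,\phi_m\to\phi$ with $\{\phi_1,\dots,\phi_m\}\models\phi$.

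Arguments are finite trees of rule applications. We write $a^C$ for the conclusion of $a$, $Sub(a)$ for its sub-arguments and $DR(a)$ for its defeasible rules, and extend this notation to sets of arguments. An argument is *strict* if $DR(a)=\emptyset$ and *defeasible* otherwise.

If the top rule of $b$ is strict, the set $S$ of its immediate sub-arguments *supports* $b$, and $(S,b)$ is a *support*. A set of arguments is *closed* if it contains every argument supported by one of its subsets. A closed set thus contains all strict arguments.

An argument $a$ *undercuts* $b$ if, for some $r\in DR(b)$, one of $a^C$ and $n(r)$ is the negation of the other. It *gen-rebuts* $b$ if $b$ is defeasible and $a^C=\neg\bigwedge\Gamma$ for some non-empty $\Gamma\subseteq Sub(b)^C$.

For $X\subseteq R$, let $hd(X)$ be the set of its heads, and let $Arg(X)=\{a\mid DR(a)\subseteq X\}$. We write $X\vdash\phi$ if a finite subset of $AX\cup hd(X)$ entails $\phi$. We call $X$ *consistent* if all these finite subsets are satisfiable. We call $X$ *founded* if it is a union of sets of the form $DR(a)$, that is, if $X=DR(Arg(X))$. A finite founded set is a *base*.

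**Proposition 1.**

(a) $DR(a)$ is a base, and $DR(a)\vdash\phi$ for all $\phi\in Sub(a)^C$.

(b) Unions of founded sets are founded. Every finite subset of a founded set $P$ is included in a base $X\subseteq P$.

(c) If $X$ is a base and $X\vdash\phi$, then some argument $a$ has $DR(a)=X$ and $a^C=\phi$.

In particular, $Arg(P)^C=\{\phi\mid P\vdash\phi\}$ for founded $P$.

*Proof.* Item (a) is an induction on $a$, and (b) follows from the definition. For (c), choose for every $r\in X$ an argument in $Arg(X)$ with top rule $r$. Apply one strict rule to these arguments and to the arguments for the finitely many axioms needed. ∎

Next we describe the additions to a system that should be harmless. Let $Atoms(AS)$ be the set of atoms in the axioms, defeasible rules and names of $AS$.

**Definition 2.** A system $AS'=(AX',R',n',\le')$ is an *expansion* of $AS$ if:

- $AX\subseteq AX'$ and $R\subseteq R'$;
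- the restrictions of $n'$ and $\le'$ to $R$ are $n$ and $\le$;
- no atom of $AS$ occurs in $AX'\setminus AX$ or in $hd(R'\setminus R)$.

For $X\subseteq R'$ we write $X^\circ=X\cap R$.

Let $AS_1$ and $AS_2$ have no common atom, and take their rule sets to be disjoint. A *union* of them has the axioms, rules and names of both, and any preorder whose restriction to $R_i$ is $\le_i$. By (J) it is an argumentation system, and it is an expansion of both.

**Proposition 2.** Let $AS'$ be an expansion of $AS$, and let $X\subseteq R'$ be such that $X\setminus R$ is consistent in $AS'$. (This holds if $X$ is consistent, and also if $X\subseteq R$.)

(a) $X$ is consistent in $AS'$ iff $X^\circ$ is consistent in $AS$.

(b) If $Atoms(\phi)\subseteq Atoms(AS)$, then $X\vdash\phi$ in $AS'$ iff $X^\circ\vdash\phi$ in $AS$.

(c) If $X$ is founded in $AS'$, then $X^\circ$ is founded in $AS$. Founded sets of $AS$ are founded in $AS'$.

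*Proof.* A finite subset of $AX'\cup hd(X)$ can be written as $\Gamma\cup\Delta$, with $\Gamma\subseteq AX\cup hd(X^\circ)$ and $\Delta\subseteq(AX'\setminus AX)\cup hd(X\setminus R)$. The set $\Delta$ is satisfiable and contains no atom of $AS$. By (J), adding $\Delta$ preserves the satisfiability of $\Gamma$ and of $\Gamma\cup\{\neg\phi\}$. This gives (a) and (b).

For (c), we show by induction that $DR(a)^\circ$ is a base of $AS$ for every argument $a$ of $AS'$ with $DR(a)\subseteq X$. Let $Z$ be the set of defeasible rules of the immediate sub-arguments of $a$. By the induction hypothesis, $Z^\circ$ is a base. If the top rule of $a$ is not in $R$, then $DR(a)^\circ=Z^\circ$. If it is $r\in R$, then $Z$ derives its antecedents, and by (b) so does $Z^\circ$. Hence $Z^\circ\cup\{r\}$ is a base by Proposition 1(c). The last claim holds because arguments of $AS$ are arguments of $AS'$. ∎

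### 4.2. Policies and their instances

A *clash* is a pair $(X,Y)$ of bases such that $Y\ne\emptyset$ and $X\cup Y$ is inconsistent.

**Definition 3.** A *defeat policy* assigns to every system a relation $\rhd$ on its bases such that:

- **(P1)** If $X\rhd Y$, then $(X,Y)$ is a clash.
- **(P2)** If $X\cup Y$ is inconsistent, then $X\rhd Y$ or $Y\rhd X$.
- **(P3)** If $X\rhd Y$ and $Y\subseteq Z$, then $X\rhd Z$.
- **(P4)** Let $AS'$, with relation $\rhd'$, be an expansion of $AS$, and let $Y$ be a base of $AS$. Then $X\rhd Y$ implies $X\rhd'Y$. Conversely, if $X\rhd'Y$ and $X$ is consistent, then $X^\circ\rhd Y$.

The policy is *transposable* if, for all bases $X,Y,Z$:

- **(T)** If $X\rhd Y\cup Z$, then $X\cup Z\rhd Y$ or $X\cup Y\rhd Z$.

An argument $a$ *defeats* $b$ if $a$ undercuts $b$, or if $a$ gen-rebuts $b$ and $DR(a)\rhd DR(b)$.

We are interested in the following instances.

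**Definition 4.**

1. *No preferences.* $X\rhd_{flat}Y$ iff $(X,Y)$ is a clash.
2. *Elitist weakest link.* Let $X\preceq Y$ iff $X=Y=\emptyset$ or some rule of $X$ is $\le$ all rules of $Y$. Let $\prec$ be the strict part of $\preceq$. Then $X\rhd_{ewl}Y$ iff $(X,Y)$ is a clash and $X\not\prec Y$.
3. *Minimal link.* $X\rhd_{min}Y$ iff $(X,Y)$ is a clash and $Y$ contains a $<$-minimal rule of $X\cup Y$.
4. *Last link.* A *kernel* is a $\subseteq$-minimal inconsistent set $K\subseteq R$. A rule $r\in K$ is an *elitist loser* if no $s\in K$ has $s<r$. It is a *democratic loser* if $K=\{r\}$ or some $s\in K\setminus\{r\}$ has $s\not<r$. Then $X\rhd_{ell}Y$ (respectively $X\rhd_{dll}Y$) iff some kernel $K\subseteq X\cup Y$ has an elitist (respectively democratic) loser in $Y$.
5. *Arbitrary comparisons.* A *comparison* assigns to every system an asymmetric relation $\lhd$ ("is weaker than") on its bases. We require that $\emptyset\lhd Y$ never holds and that expansions do not change $\lhd$ on old bases. A *minimal pair* is a componentwise minimal pair of bases with inconsistent union. Then $X\rhd_{\lhd}Y$ iff there is a minimal pair $(X_0,Y_0)$ with $X_0\subseteq X$ and $\emptyset\ne Y_0\subseteq Y$ for which $X_0\lhd Y_0$ fails.

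If $a$ gen-rebuts $b$, then $(DR(a),DR(b))$ is a clash. So $\rhd_{ewl}$ gives exactly the defeats of [7].

Item 4 is the last-link test of ASPIC+, applied to the attack on $r$ from the other heads of the kernel. Item 5 includes the *democratic weakest link*, where $X\lhd Y$ iff $X\neq\emptyset$ and every rule of $X$ is strictly below some rule of $Y$. This relation is asymmetric because bases are finite.

**Proposition 3.** All relations of Definition 4 are defeat policies. The policies $\rhd_{flat}$, $\rhd_{min}$, $\rhd_{ell}$ and $\rhd_{dll}$ are transposable. If $\le$ is total, then $\rhd_{ewl}$ and $\rhd_{min}$ coincide.

*Proof.* (P1) holds by definition. The first half of (P4) holds because, by Proposition 2, an expansion does not change which subsets of $R$ are consistent or founded. For the second half, let $X$ be consistent and $Y\subseteq R$. Proposition 2(a) gives:

$(*)$ If $U\subseteq X\cup Y$ is inconsistent, then so is $U^\circ$.

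In particular, if $(X,Y)$ is a clash then so is $(X^\circ,Y)$. This settles (P4) for $\rhd_{flat}$, whose other conditions are immediate because $\emptyset$ is consistent.

*Elitist weakest link.* (P2) holds because $\prec$ is asymmetric and $\emptyset\prec Y$ never holds. Let $X_0\subseteq X$ and $\emptyset\ne Y\subseteq Z$, and suppose $X_0\prec Z$. The rule witnessing $X_0\preceq Z$ also witnesses $X\preceq Y$. A rule witnessing $Y\preceq X$ would witness $Z\preceq X_0$. Hence $X\prec Y$. The contrapositive gives (P3) and (P4).

*Minimal link.* (P2) and (T) follow by asking which of the sets involved contains the minimal rule. For (P3), let $r\in Y$ be minimal in $X\cup Y$, and let $Y\subseteq Z$. Either $r$ is minimal in $X\cup Z$, or some minimal $s$ has $s<r$. In the second case $s\notin X$, so $s\in Z$. For (P4), $r$ remains minimal in $X^\circ\cup Y$. If $\le$ is total, then both $\rhd_{min}$ and $\rhd_{ewl}$ hold for a clash iff $Y$ contains a least rule of $X\cup Y$.

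*Last link.* Every inconsistent set includes a kernel. A kernel is finite and non-empty, and its $<$-minimal rules are losers of both kinds. This gives (P2). Conditions (P3) and (T) are witnessed by the given kernel and loser. So is (P4), since $(*)$ and minimality give $K=K^\circ$.

*Arbitrary comparisons.* For (P2), choose a minimal pair $(X_0,Y_0)$ below $(X,Y)$. If $X_0=\emptyset$ then $X\rhd_\lhd Y$, and if $Y_0=\emptyset$ then $Y\rhd_\lhd X$. Otherwise asymmetry gives one of the two. (P3) is immediate. For (P4), the set $X_0^\circ$ is a base, and $X_0^\circ\cup Y_0$ is inconsistent by $(*)$. Minimality gives $X_0=X_0^\circ$, so the same pair is a witness in $AS$. ∎

### 4.3. Semantics

From now on a defeat policy is fixed. As usual, a set $E$ of arguments is *conflict-free* if no member defeats a member. It *defends* $a$ if every defeater of $a$ is defeated by a member of $E$.

**Definition 5.** A set $E$ of arguments is *admissible* if it is closed and conflict-free and defends its members. An admissible set $E$ *forces* $a$ if it defends $a$ and $Arg(DR(G)\cup DR(a))$ is admissible for every admissible $G\supseteq E$. An admissible set is:

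- *complete* if it contains every argument it forces;
- *grounded* if it is the least complete set;
- *preferred* if it is a maximal admissible set;
- *ideal* (cf. [20]) if it is maximal among the admissible sets included in all preferred sets.

We call these sets *extensions*. For transposable policies, forcing can be replaced by plain defence (Theorem 4). We do not claim that ideal extensions are unique.

### 4.4. From arguments to sets of rules

We now restate the semantics in terms of rules.

**Definition 6.** A set $X\subseteq R$ *undercuts* $Y\subseteq R$ if $X\vdash\neg n(r)$ for some $r\in Y$. It *excludes* $Y$ if it undercuts $Y$ or $X\cup Y$ is inconsistent. A base $X$ *beats* a base $Y$ if it undercuts $Y$ or $X\rhd Y$.

A founded set $P$ *defeats* a base $Y$ if some base $X\subseteq P$ beats $Y$. It *defends* a base $A$ if it defeats every base that beats $A$.

A *position* is a founded set that does not exclude itself. It is *admissible* if it defends all bases it includes. An admissible position $P$ *forces* a base $A$ if it defends $A$ and $Q\cup A$ is admissible for every admissible $Q\supseteq P$. It is *complete* if it includes all bases it forces. Grounded, preferred and ideal positions are defined as in Definition 5.

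We use the following consequences of (P1)–(P3) without further mention.

- Whatever beats $Y$ beats every base including $Y$.
- Nothing beats $\emptyset$, and $\emptyset$ beats every inconsistent base.
- A founded set excludes every base it defeats, and defeats every base it undercuts.
- A founded set is a position iff it defeats none of the bases it includes.

**Proposition 4.** If $a$ defeats $b$, then $DR(a)$ beats $DR(b)$. If $X$ beats $DR(b)$, then some $a$ with $DR(a)=X$ defeats $b$.

*Proof.* The first claim follows from Proposition 1(a). For the second, apply Proposition 1(c). Use the conclusion $\neg n(r)$ in the case of an undercut, and $\neg\bigwedge hd(DR(b))$ if $X\rhd DR(b)$. ∎

The next lemma makes precise the observation about preferences in Section 3.

**Lemma 1.** A position $P$ is admissible iff

- **(A1)** $P$ defeats every base $Y$ for which $P\cup Y$ is inconsistent, and
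- **(A2)** $P$ defeats every base that undercuts $P$.

Hence an admissible position defeats exactly the bases it excludes.

*Proof.* Any base that beats a base included in $P$ falls under (A1) or (A2), so the conditions suffice. Now let $P$ be admissible. A base that undercuts $P$ beats a base included in $P$, which gives (A2). For (A1), choose a base $X\subseteq P$ such that $X\cup Y$ is inconsistent. If $X\rhd Y$, we are done. Otherwise $Y\rhd X$ by (P2), and $P$ defeats $Y$ because it defends $X$. ∎

**Lemma 2.** For each of the four semantics $\sigma$, the $\sigma$-extensions are exactly the sets $Arg(P)$ where $P$ is a $\sigma$-position.

*Proof.* Let $P$ be founded, so that $Arg(P)$ is closed. By Proposition 4, a member of $Arg(P)$ defeats $b$ iff $P$ defeats $DR(b)$. By the same proposition, $Arg(P)$ therefore defends $a$ iff $P$ defends $DR(a)$. So $Arg(P)$ is admissible iff $P$ is an admissible position.

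Now let $E$ be an admissible set of arguments and $P=DR(E)$. Since $E$ is closed, every base $A\subseteq P$ is included in $DR(e)$ for some $e\in E$. If $Y$ beats $A$, then some $y$ with $DR(y)=Y$ defeats $e$. We obtain:

$(\dagger)$ If $Y$ beats a base $A\subseteq P$, then some $d\in E$ defeats some $y$ with $DR(y)=Y$.

Thus $P$ defends the bases it includes. It is consistent, for otherwise a strict argument would defeat a member of $E$. Suppose a base $Y\subseteq P$ undercuts $P$. By consistency, the argument $d$ from $(\dagger)$ must undercut $y$. It then also undercuts a member of $E$, which is impossible. So $P$ is an admissible position.

Moreover, $E$ defends every $b\in Arg(P)$. Let $c$ defeat $b$, and apply $(\dagger)$ to $Y=DR(c)$. If $d$ undercuts $y$, it undercuts $c$. Otherwise $DR(d)\rhd Y$ and $d^C=\neg\bigwedge\Gamma$ with $Y\vdash\bigwedge\Gamma$. Then $d^C$ and finitely many axioms entail $\neg\bigwedge hd(Y)$. The argument drawing this inference from $d$ lies in $E$, has the same defeasible rules as $d$, and defeats $c$.

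Every admissible $E$ is therefore included in the admissible set $Arg(DR(E))$ and forces all its members. So complete and preferred extensions have the form $Arg(P)$, and consequently so do ideal ones.

As $G$ ranges over the admissible supersets of $Arg(P)$, the set $DR(G)$ ranges over the admissible supersets of $P$. Hence $Arg(P)$ forces $a$ iff $P$ forces $DR(a)$. The lemma follows, because $P\mapsto Arg(P)$ preserves and reflects inclusion between founded sets. ∎

**Example 1.** Let $R$ consist of $r_1:\ \Rightarrow p$, $r_2:\ \Rightarrow\neg q$ and $r_3:p\Rightarrow q$, with $r_1<r_2<r_3$ and no axioms or names. The only inconsistent base is $R$, and the only kernel is $\{r_2,r_3\}$. By Lemma 1, the only preferred position under $\rhd_{ewl}$ is $\{r_1,r_2\}$. Under either last-link policy it is $\{r_1,r_3\}$. Under $\rhd_{flat}$ both are preferred.

### 4.5. Existence of extensions

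**Theorem 1.** Under every defeat policy, every system has a grounded, a preferred and an ideal extension. All such extensions are complete.

*Proof.* By Lemma 2 we may argue with positions. The empty set is admissible. So is the union of a non-empty chain of admissible positions, since bases are finite.

Let $\mathcal K$ be a family of complete positions and $J$ its intersection, with $J=R$ if $\mathcal K$ is empty. By Zorn's Lemma, every admissible subset of $J$ is included in a maximal one. Let $P$ be such a maximal set, and suppose it forces $A$. Every member of $\mathcal K$ includes $P$ and hence forces $A$, so $A\subseteq J$. As $P\cup A$ is admissible, we get $A\subseteq P$. Thus $P$ is complete.

Take for $\mathcal K$ first the empty family, then the preferred positions, and then all complete positions. This yields the preferred, the ideal and the grounded positions respectively. ∎

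## 5. Rationality Postulates

### 5.1. The main theorem

Let $\mathcal C_\sigma(AS)$ be the family of all sets $E^C$ with $E$ a $\sigma$-extension. For a set $\Delta$ of atoms, $\mathcal C_\sigma(AS)|_\Delta$ arises by keeping, in each member, only the formulas whose atoms lie in $\Delta$.

**Definition 7.** A semantics $\sigma$ satisfies:

- *closure* if every member of every $\mathcal C_\sigma(AS)$ is closed under the strict rules;
- *direct consistency* if no such member contains a formula and its negation;
- *indirect consistency* if the same holds for its closure under the strict rules;
- *directional non-interference* if $\mathcal C_\sigma(AS')|_{Atoms(AS)}=\mathcal C_\sigma(AS)|_{Atoms(AS)}$ whenever $AS'$ is an expansion of $AS$;
- *non-interference* if this equation holds whenever $AS'$ is a union of $AS$ and another system;
- *crash-resistance* if there is no $AS$ that omits some atom and has $\mathcal C_\sigma(AS')=\mathcal C_\sigma(AS)$ for all such unions $AS'$.

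**Theorem 2.** Under every defeat policy, complete, grounded, preferred and ideal semantics satisfy closure, direct consistency, indirect consistency, directional non-interference (hence non-interference) and crash-resistance.

The first three postulates are now immediate. By Lemma 2 and Proposition 1, every conclusion set has the form $\{\phi\mid P\vdash\phi\}$ with $P$ consistent.

The remaining proof has three steps. First, an expansion does not change how old bases are defeated or defended. Second, the old part of an admissible position is admissible and can be enlarged independently of the rest. Third, the same independence holds for forcing.

### 5.2. Non-interference and crash-resistance

Throughout this subsection, $AS'$ is an expansion of $AS$. We begin with defeat and defence.

**Proposition 5.** Let $Q$ be a consistent founded set of $AS'$, and let $A$ be a base of $AS$.

(a) $Q$ defeats $A$ in $AS'$ iff $Q^\circ$ defeats $A$ in $AS$.

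(b) $Q$ defends $A$ in $AS'$ iff $Q^\circ$ defends $A$ in $AS$.

*Proof.* By (P4) and Proposition 2, a base that beats $A$ in $AS$ also does so in $AS'$. For the same reason, if a consistent base $X$ beats $A$ in $AS'$, then $X^\circ$ beats $A$ in $AS$. This proves (a).

Suppose $Q$ defends $A$, and let $Y$ beat $A$ in $AS$. Then $Q$ defeats $Y$, and by (a) so does $Q^\circ$.

Conversely, suppose $Q^\circ$ defends $A$, and let $Y$ beat $A$ in $AS'$. If $Y$ is inconsistent, then $\emptyset$ beats it. Otherwise $Y^\circ$ beats $A$ in $AS$, so $Q^\circ$ defeats $Y^\circ$. By (a), $Q$ defeats $Y^\circ$ and hence $Y$. ∎

The second step is the central one.

**Proposition 6.** Let $Q$ be admissible in $AS'$.

(a) $Q^\circ$ is admissible in $AS$.

(b) If $P\supseteq Q^\circ$ is admissible in $AS$, then $P\cup Q$ is admissible in $AS'$.

In particular, taking $Q=\emptyset$, admissible positions of $AS$ remain admissible in $AS'$.

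*Proof.* (a) The set $Q^\circ$ is a position by Proposition 2. It defends the bases it includes by Proposition 5(b).

(b) Put $U=P\cup Q$. Then $U$ is founded, $U^\circ=P$ and $U\setminus R\subseteq Q$. By Proposition 2, $U$ is consistent and does not undercut $P$.

Suppose that a base $Y\subseteq U$ undercuts $Q$. Then $Q$ defeats $Y$. Since $Q\cup Y$ is consistent, $Q$ undercuts a rule of $Y\subseteq P\cup Q$. But $Q$ undercuts neither $P$ nor $Q$. So $U$ is a position, and it remains to check the conditions of Lemma 1.

For (A1), let $Y$ be a base with $U\cup Y$ inconsistent. If $Q\cup Y$ is inconsistent, then $Q$ defeats $Y$. Otherwise both $Y$ and $(U\cup Y)\setminus R$ are consistent. By Proposition 2, $Y^\circ$ is then a base of $AS$ and $P\cup Y^\circ$ is inconsistent. So $P$ defeats $Y^\circ$ in $AS$. By Proposition 5(a), $U$ defeats $Y^\circ$ and hence $Y$.

For (A2), let a base $Y$ undercut $U$. If it undercuts $Q$, then $Q$ defeats it. Otherwise it beats some base $A\subseteq P$ of $AS$. By Proposition 5(b), $U$ defends $A$, so $U$ defeats $Y$. ∎

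We turn to forcing.

**Proposition 7.** Let $Q$ be admissible in $AS'$.

(a) If $Q$ forces $A$ in $AS'$, then $A^\circ$ is a base of $AS$ and $Q^\circ$ forces it.

(b) If $Q^\circ$ forces $A$ in $AS$, then $Q$ forces $A$ in $AS'$.

*Proof.* (a) Since $Q\cup A$ is admissible, $A$ is consistent and $A^\circ$ is a base. Whatever beats $A^\circ$ beats $A$. So $Q$ defends $A^\circ$, and by Proposition 5(b) so does $Q^\circ$. Let $P\supseteq Q^\circ$ be admissible in $AS$. Then $P\cup Q$ is admissible by Proposition 6(b), and hence so is $P\cup Q\cup A$. By Proposition 6(a), $P\cup A^\circ$ is admissible.

(b) By Proposition 5(b), $Q$ defends $A$. Let $U\supseteq Q$ be admissible in $AS'$. Then $U^\circ$ is admissible in $AS$, and hence so is $U^\circ\cup A$. By Proposition 6(b), $U\cup A$ is admissible. ∎

Together, these propositions determine the old parts of all extensions.

**Lemma 3.** For each of the four semantics $\sigma$, the $\sigma$-positions of $AS$ are exactly the sets $Q^\circ$ where $Q$ is a $\sigma$-position of $AS'$.

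*Proof.* *Preferred and ideal semantics.* Let $J\subseteq R'$. We show that $Q\mapsto Q^\circ$ maps the maximal admissible subsets of $J$ onto those of $J^\circ$.

Let $Q$ be a maximal admissible subset of $J$, so that $Q^\circ$ is admissible. If $P$ is admissible in $AS$ and $Q^\circ\subseteq P\subseteq J^\circ$, then $P\cup Q$ is an admissible subset of $J$. Hence $P=Q^\circ$. Conversely, a maximal admissible subset $P$ of $J^\circ$ is admissible in $AS'$. It is therefore included in a maximal admissible subset $Q$ of $J$. Since $Q^\circ\subseteq J^\circ$ is admissible, we have $Q^\circ=P$.

Taking $J=R'$ proves the claim for preferred semantics. Now let $J$ be the intersection of the preferred positions of $AS'$. By the preferred case, $J^\circ$ is the corresponding intersection for $AS$. This proves the claim for ideal semantics.

*Complete semantics.* If $Q$ is complete, then $Q^\circ$ is complete by Propositions 6(a) and 7(b). Conversely, let $P$ be complete in $AS$. Consider the admissible positions $Q$ of $AS'$ with $Q^\circ=P$. This family contains $P$ and is closed under unions of non-empty chains, so it has a maximal member $Q$. If $Q$ forces $A$, then $A^\circ\subseteq P$ by Proposition 7(a). Thus $Q\cup A$ belongs to the family, and $A\subseteq Q$. So $Q$ is complete.

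*Grounded semantics.* The map $Q\mapsto Q^\circ$ between complete positions is monotone and onto. It therefore sends the least element to the least element. ∎

*Proof of Theorem 2.* Closure and consistency were shown above. Directional non-interference follows from Lemmas 2 and 3 and Proposition 2(b).

For crash-resistance, suppose $AS$ omits the atom $p$ and has the same conclusion sets as all its unions. For $\ell\in\{p,\neg p\}$, let $AS_\ell$ consist of the single unnamed rule $\Rightarrow\ell$. No base of $AS_\ell$ beats another, so its only complete position consists of this rule. By non-interference, all conclusion sets of a union of $AS$ and $AS_\ell$ contain $\ell$. Hence all conclusion sets of $AS$ contain both $p$ and $\neg p$. By Theorem 1 there is at least one such set, which contradicts consistency. ∎

### 5.3. Further semantics

Cramer and Friese also ask for semantics that are not based on admissibility. Our results provide two, along with a version of semi-stable semantics.

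The *range* of a position $P$ consists of $P$ and all rules $r$ such that $P$ defeats every base containing $r$. Call $Arg(P)$ *naive* if $P$ is a maximal position, and *stage* (cf. [21]) if $P$ has maximal range among positions. Call it *semi-stable* (cf. [6]) if $P$ is admissible and has maximal range among admissible positions.

**Corollary 1.** Under every defeat policy, for systems with finitely many defeasible rules, these three semantics satisfy closure, direct and indirect consistency, non-interference and crash-resistance.

*Proof.* Closure and consistency hold for all positions, and extensions exist by finiteness. Consider a union of $AS_1$ and $AS_2$. By Proposition 2, its positions are exactly the sets $P_1\cup P_2$ with $P_i$ a position of $AS_i$. Applying Proposition 6 to each system in turn shows that $P_1\cup P_2$ is admissible iff both $P_i$ are.

Let $r\in R_i$. A base $Y$ of the union that contains $r$ is either inconsistent or includes the base $Y\cap R_i$ of $AS_i$. By Proposition 5(a), $r$ is therefore in the range of $P_1\cup P_2$ iff it is in the range of $P_i$.

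So in all three cases, $P_1\cup P_2$ is maximal iff both components are. Non-interference follows from Proposition 2(b) and the existence of extensions. Crash-resistance follows as in Theorem 2, since the only extension of $AS_\ell$ again uses its rule. ∎

### 5.4. Deductive ASPIC$^\ominus$ as a special case

We recall the labeling semantics of [7, Definitions 2 and 3]. The preorder is total, the attacks are the defeats of $\rhd_{ewl}$, and $a\preceq b$ means $DR(a)\preceq DR(b)$. Arguments are labeled IN, OUT or UNDEC.

An argument $a$ is *legally IN* if its attackers are OUT and every support $(S,c)$ in which $a$ is a $\preceq$-least member of $S$ satisfies one of the following:

- $c$ is IN;
- $c$ is UNDEC and some member of $S\setminus\{a\}$ is not IN;
- $c$ is OUT and $S\setminus\{a\}$ has one OUT member or two UNDEC members.

It is *legally OUT* if it has an IN attacker, or if there are supports $(S_0,b_0),\dots,(S_k,b_k)$ with $a\in S_0$ and $b_{i-1}\in S_i$ such that:

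- all $b_i$ are OUT, and $b_k$ has an IN attacker;
- all *side arguments*, meaning the members of $S_0\setminus\{a\}$ and of the sets $S_i\setminus\{b_{i-1}\}$, are IN;
- $a\preceq d$ for all $d\in S\setminus\{a\}$.

A labeling is *admissible* if strict arguments are IN, IN arguments are legally IN, and the OUT arguments are exactly the legally OUT ones. The preferred extensions are the maximal IN-sets of admissible labelings.

The set $S$ in the last clause is left unspecified in the definition in [7]. The accompanying text suggests $S=S_0$, which we call the *narrow reading*. Some proofs there use the inequality for all side arguments, which we call the *wide reading*. We treat both.

**Theorem 3.** Under the wide reading, the preferred extensions of Deductive ASPIC$^\ominus$ are those of $\rhd_{ewl}$. Under the narrow reading, they are those of $\rhd_{flat}$.

*Proof.* For sets of rules, let $\rhd$ be $\rhd_{ewl}$ under the wide reading and $\rhd_{flat}$ under the narrow one. In both cases $\rhd$ includes $\rhd_{ewl}$. By Lemma 2, the following two claims suffice.

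*Claim 1. For every admissible position $P$, some admissible labeling $L_P$ has IN-set $Arg(P)$.*

Label $a$ IN if $DR(a)\subseteq P$, OUT if $P$ excludes $DR(a)$, and UNDEC otherwise. Strict arguments are IN, and by Proposition 4 the attackers of IN arguments are OUT.

Let $(S,c)$ be a support. If all members of $S$ are IN, so is $c$. If all members other than $b$ are IN, then $b$ and $c$ have the same label. If at least two members are not IN, one of the three alternatives for legally IN holds whatever the label of $c$. So IN arguments are legally IN.

A legally OUT argument is OUT. This is clear for an IN attacker. For a chain, $a$ has the same label as $b_0$ by the observation just made.

Conversely, let $a$ be OUT. If $P$ undercuts $DR(a)$, then $a$ has an IN attacker. Under the wide reading, $a$ always has an IN attacker, by Lemma 1 and Proposition 4. In the remaining case of the narrow reading, choose an IN argument $e$ with $DR(e)\cup DR(a)$ inconsistent. Form $b_0:a\to a^C$ and $b_1:b_0,e\to a^C$. Both are OUT, and a strict argument attacks $b_1$. The chain $(\{a\},b_0),(\{b_0,e\},b_1)$ makes $a$ legally OUT, because the last clause is vacuous for $S_0=\{a\}$.

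*Claim 2. If $E$ is the IN-set of an admissible labeling, then $P=DR(E)$ is an admissible position.*

The set $E$ is conflict-free. It is also closed: for a support with $\emptyset\ne S\subseteq E$, apply the definition of legally IN to a least member of $S$. So every base included in $P$ is included in some $DR(e)$ with $e\in E$. As in Lemma 2, $P$ is consistent. We first show:

$(\ddagger)$ If $a$ is OUT, then an IN argument undercuts $a$, or $X\rhd DR(a)$ for some base $X\subseteq P$.

This is clear if $a$ has an IN attacker. Otherwise take a chain, and let $c$ be the IN attacker of $b_k$. Let $Z$ be the set of defeasible rules of the side arguments, so that $DR(b_k)=DR(a)\cup Z$. If $c$ undercuts $b_k$, it undercuts $a$, because the side arguments are IN.

If not, put $X=DR(c)\cup Z\subseteq P$. Then $X\cup DR(a)$ is inconsistent and $X$ is consistent, so $(X,DR(a))$ is a clash. This suffices for the narrow reading. Under the wide reading, a least rule $r$ of $DR(a)$ is also least in $DR(b_k)$. Since $c\not\prec b_k$, the rule $r$ is $\le$ all rules of $DR(c)$. Hence $X\rhd_{ewl}DR(a)$, which proves $(\ddagger)$.

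Let a base $Y$ undercut $P$. Some $y$ with $DR(y)=Y$ undercuts a member of $E$ and is therefore OUT. By $(\ddagger)$, $P$ defeats $Y$, which is (A2). If we had $Y\subseteq P$, consistency would rule out the second case of $(\ddagger)$. An IN argument would then undercut $y$, and hence a member of $E$. So $P$ is a position.

For (A1), let $P\cup Y$ be inconsistent, and choose $e\in E$ with $DR(e)\cup Y$ inconsistent. If $DR(e)\rhd_{ewl}Y$, we are done. Otherwise $Y\rhd_{ewl}DR(e)$. Then some $y$ with $DR(y)=Y$ attacks $e$ and is OUT, so $(\ddagger)$ applies. ∎

Under the narrow reading, then, preferences have no effect on the preferred extensions of [7]. Under the wide reading they do, as Example 1 shows.

On either reading, Theorem 2 contains the main result of [7], subject to one remark on unions. In [7] the preorder of a union need only *include* the two given preorders, so it may turn a strict preference into a tie. This is irrelevant under the narrow reading. Under the wide reading it has to be excluded, as in our definition: turning a strict preference between $\Rightarrow p$ and $\Rightarrow\neg p$ into a tie creates a second preferred extension.

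## 6. Grounded Semantics

### 6.1. Motivation

Definition 5 uses forcing because plain defence does not preserve closure under every policy.

**Example 2.** Take $r_1:\ \Rightarrow p$, $r_2:p\Rightarrow\neg(q\wedge s)$, $r_3:\ \Rightarrow q$ and $r_4:\ \Rightarrow s$. Let $r_1<r_3$ and $r_2<r_4$, let all other pairs of distinct rules be incomparable, and use $\rhd_{ewl}$.

The only inconsistent base is the set of all four rules. Hence nothing beats $\{r_3\}$ or $\{r_4\}$, and Dung's grounded extension contains arguments for $q$ and for $s$. However, $\{r_1,r_2\}$ beats every base including $\{r_3,r_4\}$, so it is admissible by Lemma 1. The argument for $q\wedge s$ that those two arguments support is thus defeated by an admissible set. It lies outside Dung's grounded extension, which is therefore not closed.

### 6.2. Transposable policies

Condition (T) removes this problem. We first prove an analogue of Dung's Fundamental Lemma.

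**Lemma 4.** Under a transposable policy, if an admissible position $P$ defends a base $A$, then $P\cup A$ is admissible.

*Proof.* The position $P$ does not exclude $A$. Otherwise, by Lemma 1, some base $X\subseteq P$ would beat $A$, and $P$ would defeat $X$. So $P\cup A$ is consistent, and $P$ excludes no subset of it.

Every base that undercuts $P\cup A$ beats $A$ or a base included in $P$, and is therefore defeated by $P$. This gives (A2). It also shows that no such base is included in $P\cup A$, so $P\cup A$ is a position.

For (A1), let $P\cup A\cup Y$ be inconsistent. If $P$ excludes $Y$, it defeats $Y$, so assume that it does not. By (A1) for $P$, some base $X\subseteq P$ beats $A\cup Y$. This is not an undercut, so $X\rhd A\cup Y$.

By (T), we have $X\cup Y\rhd A$ or $X\cup A\rhd Y$. In the first case $P$ defeats $X\cup Y$. As $X\subseteq P$, it then excludes $Y$, contrary to our assumption. In the second case $P\cup A$ defeats $Y$. ∎

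The induction in the next proof is in the spirit of the closure proofs in [3, 4].

**Theorem 4.** Under a transposable policy, the complete extensions are exactly the closed sets that are complete in Dung's sense. The grounded extension is Dung's grounded extension of the defeat graph, which consequently satisfies all postulates of Theorem 2.

*Proof.* If an admissible position defends $A$, so do its admissible supersets. By Lemma 4 it therefore forces $A$. With Lemma 2, this gives the first claim. For the second, it suffices to show that Dung's grounded extension $G$ is closed.

Let $\mathcal G$ be Dung's grounded extension of the graph whose nodes are the bases and whose edges are given by beating. By [1], $\mathcal G$ is conflict-free and is the least fixed point of the monotone defence operator. It is thus reached by transfinite iteration from the empty set. The *rank* of a member is the first stage at which it appears.

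Proposition 4 and induction on the stages show that $a\in G$ iff $DR(a)\in\mathcal G$. Since $\emptyset\in\mathcal G$, it remains to prove that $A,B\in\mathcal G$ implies $A\cup B\in\mathcal G$. We use well-founded induction on the pair of ranks, ordered componentwise.

Let $Y$ beat $A\cup B$. We need a member of $\mathcal G$ that beats $Y$. If $Y$ undercuts $A\cup B$, it beats $A$ or $B$, and such a member exists. Otherwise, by (T) and symmetry, we may assume $Y\cup B\rhd A$. Then some $A'\in\mathcal G$ of smaller rank than $A$ beats $Y\cup B$.

As $\mathcal G$ is conflict-free, $A'$ does not undercut $B$. If it undercuts $Y$, we are done. Otherwise $A'\cup B\cup Y$ is inconsistent, and $A'\cup B\in\mathcal G$ by the induction hypothesis. By (P2), either $A'\cup B$ beats $Y$, or $Y$ beats $A'\cup B$ and is therefore beaten by a member of $\mathcal G$. ∎

By Proposition 3, this applies to $\rhd_{min}$, $\rhd_{ell}$ and $\rhd_{dll}$ over arbitrary preorders. For total preorders it applies in particular to the defeat graph of [7].

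### 6.3. The grounded labeling of Cramer and Friese

A different grounded semantics is proposed in [7, Section 6], where its non-interference is left open. It drops the conditions on $\preceq$ from the definitions in Section 5.4. An argument $a$ is *forced IN* with respect to a labeling $L$ if its attackers are OUT and every support $(S,b)$ with $a\in S$ and $b$ not IN satisfies one of the following:

1. All attackers of $b$, and of all arguments reachable from $b$ along supports, are OUT.
2. Every admissible labeling $L'$ with $L'(b)=L(b)$, or with any label on $b$ if $L(b)$ is UNDEC, can be extended to an admissible labeling that gives $b$ the label $L'(b)$ and makes $a$ legally IN.

A labeling is *grounded* if its IN-set is minimal among the admissible labelings in which all arguments forced IN are IN.

**Proposition 8.** If the language has two atoms, this semantics violates non-interference.

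*Proof.* Let $AS_1$ consist of the rule $\Rightarrow p$, and $AS_2$ of the rule $\Rightarrow q\wedge\neg q$. In the union, let the two rules be equally strong.

There are no attacks in $AS_1$, so every support satisfies condition 1. All arguments are forced IN, and $p$ is a grounded conclusion.

In the union, consider the labeling $L_\emptyset$ from the proof of Theorem 3, whose IN arguments are the strict ones. It remains admissible when the conditions on $\preceq$ are dropped. Indeed, that proof checked all supports and all chains, and every OUT argument has a strict attacker.

Let $a$ be defeasible. Form $z:\ \Rightarrow q\wedge\neg q$, $b:a\to a^C$ and $b':b,z\to a^C$. The argument $b$ is not IN. The support $(\{a\},b)$ violates condition 1, because a strict argument attacks $b'$. It violates condition 2 for $L'=L_\emptyset$, because $a$ can only be legally IN when $b$ is IN.

So no defeasible argument is forced IN, and $L_\emptyset$ is grounded. Its conclusions are the tautologies, which do not include $p$. ∎

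## 7. Future Work

Our policy for the democratic weakest link satisfies Theorem 2, but we have not shown it to be transposable. It remains open whether this principle has a natural transposable version. The semantics CF2, stage2 and SCF2, which [7] also proposes for study, are not covered by Corollary 1. Since they are defined along strongly connected components, the directional results of Section 5.2 may be a useful starting point. Finally, Lemma 2 replaces infinitely many arguments by subsets of $R$, which invites a complexity analysis along the lines of [15].

## 8. Conclusion

Gen-rebuttals and undercuts are compatible with all five rationality postulates under any treatment of preferences that meets conditions (P1)–(P4). This includes the elitist weakest link over arbitrary preorders, and minimal-conflict versions of the other three standard principles. The result holds for our versions of complete, grounded, preferred and ideal semantics, with non-interference in a directional form. The preferred semantics of Deductive ASPIC$^\ominus$ is a special case. The grounded labeling proposed for that formalism violates non-interference, whereas Dung's grounded extension of its defeat graph satisfies all five postulates.
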